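# Frustration without cycles: phase-locking of Kuramoto oscillators with signed frequencies in a frequency-dependent tree network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Kuramoto oscillators on a tree, where each oscillator's coupling is weighted by its own noisy frequency and the mean frequencies take both signs. We ask whether a linearly stable phase-locked state exists when edges may lock in anti-phase. The number of anti-phase edges in such a state is fixed by the signs of the frequencies and of their harmonic mean. Placing these edges is hard, even on a line. For rational frequencies written in binary, deciding whether a stable placement exists in the strong-coupling limit is NP-complete, and counting the stable placements is #P-complete. For a line with i.i.d. Gaussian mean frequencies, of any mean and positive variance, all locked states are unstable at every sufficiently large coupling, except with probability exponentially small in the length. Under Gaussian noise and fast sampling, the expected residence time is exponentially large near a stable state and polynomially bounded near an unstable one.

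## I. Introduction

Trees are usually the easy case in the study of coupled oscillators. With symmetric coupling, the flow on each edge of a locked state is explicit [1], and stability is decided one edge at a time. Repulsive edges do not change this, since such an edge simply locks in anti-phase (see [2] for signed Laplacians). Signed, oriented acyclic networks likewise have at most one stable synchronous state [3].

In a frequency-dependent network, the weights belong to the nodes: each oscillator multiplies its coupling by its own frequency. Trees with positive frequencies were analyzed in [4]. Jafarian, Mamduhi and Johansson [5] introduced a discrete-time stochastic version in which frequencies can be negative. They studied phase-cohesiveness assuming that the smallest eigenvalue of the weighted edge Laplacian has positive expectation. One of their simulations violates this assumption, and its trajectories leave the cohesive set. Their later work [6] finds in-phase and anti-phase clusters on a line, but there the signs are attached to undirected edges.

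This paper asks what is left when the assumption of [5] fails. *Can the tree still lock, with some edges in anti-phase, and can those edges be found?* We show that node signs create frustration even though the graph has no cycles. Both main results concern the line, which is the topology simulated in [5]. Theorem 1 shows that stable locked states can encode the solutions of any subset-sum problem. Theorem 2 shows that a long line with i.i.d. Gaussian mean frequencies almost never has a stable locked state at strong coupling.

The closest earlier result is due to Taylor [7]. He proved that detecting a *second* stable fixed point of the weighted Kuramoto model is NP-hard, using graphs with many cycles and unbounded degree. Theorem 1 concerns the existence of *any* stable locked state, on a path. Hardness is also known for power-flow feasibility on trees [8], which is not a stability question, and for stability of symmetric interval matrices [9], whose tridiagonal case is tractable [10]. Signed node gains appear in the mean-field model of Hong and Strogatz [11]. We have not found a counterpart of either theorem for these models.

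Section II formulates the problem. Section III collects two facts about general trees. Sections IV and V prove the main results, Section VI revisits the example of [5], and Section VII concludes.

**Notation:** The all-ones vector is $\mathbf 1$, and $e_i$ is a coordinate vector. Norms are Euclidean unless marked. The *length* of a rational number is its number of bits. Positive constants $c,C$ may change from line to line.

## II. Preliminaries and Problem Statement

**Graph theory preliminaries:** A tree on $n$ nodes has an $n\times(n-1)$ incidence matrix $B$, which is injective with range $\mathbf 1^\perp$. A *line* is a path graph.

**Matrix stability:** A real square matrix is *stable* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part. Both properties survive small perturbations. We use two classical bounds.

- (Cauchy) If a nonzero integer polynomial has coefficients of modulus at most $K$, its nonzero roots have modulus at least $1/(1+K)$.
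- (Ostrowski–Elsner [12, Thm. VIII.1.1]) For $d\times d$ matrices $X,Y$, each eigenvalue of $X$ lies within $(\|X\|+\|Y\|)^{1-1/d}\|X-Y\|^{1/d}$ of an eigenvalue of $Y$.

### A. Problem statement

The model of [5], with coupling $\kappa>0$ and sampling period $\tau>0$, is

$$\theta_i(k+1)=\theta_i(k)+\tau(\omega_i+\xi_i(k))\Big(1-\kappa\sum_{j\in\mathcal N_i}\sin(\theta_i(k)-\theta_j(k))\Big),\tag{1}$$

where $\mathcal N_i$ is the set of neighbors of $i$. We take the $\xi_i(k)$ to be independent centered Gaussians with positive variances that do not depend on $k$. The mean frequencies $\omega_i\ne0$ have arbitrary signs. Put

$$W=\operatorname{diag}(\omega_i),\quad A=B^TWB,\quad m_i=1/\omega_i,\quad M=W^{-1},\quad h=\sum_i m_i.$$

We call $m_i$ the *mass* of node $i$. With $f(x)=\mathbf 1-\kappa B\sin x$, the relative phases $x=B^T\theta$ obey

$$x(k+1)=x(k)+\tau F(x(k))+\tau G(x(k))\xi(k),\qquad F=B^TWf,\quad G=B^T\operatorname{diag}(f).\tag{2}$$

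A *locked state* is a zero of $F$, taken modulo $2\pi$. At such a state $Wf=\Omega\mathbf 1$ for a common frequency $\Omega$. Since $\mathbf 1^Tf=n$, we have $\Omega h=n$. Locking therefore requires $h\neq0$, which we assume, and $\Omega$ is the harmonic mean of the frequencies.

Define $p$ by $Bp=\mathbf 1-\Omega m$. The locked states are the solutions of $\kappa\sin x=p$. For $\kappa>\|p\|_\infty$ there is exactly one for each *pattern* $s\in\{\pm1\}^{n-1}$, determined by

$$\cos x_e=s_e\sqrt{1-p_e^2/\kappa^2}.\tag{3}$$

An edge with $\cos x_e<0$ is called *anti-phase*.

**Definition 1.** A locked state is stable (unstable) if its Jacobian $-\kappa A\operatorname{diag}(\cos x)$ is stable (unstable). A pattern is stable (unstable) if $J_s=-A\operatorname{diag}(s)$ is. A network is *decided* if each of its patterns is stable or unstable.

By (3), a stable (unstable) pattern gives a stable (unstable) locked state for all large $\kappa$. The nonzero eigenvalues of $J_s$ are the nonzero roots of $\det H_s(z)$, where

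$$H_s(z)=zM+L_s,\qquad L_s=B\operatorname{diag}(s)B^T.\tag{4}$$

Since $\lambda_{\min}$ is concave, the assumption of [5] makes $A$ positive definite. In that case $s=\mathbf 1$ is stable.

**Problem.** Determine whether a stable pattern exists when $A$ is indefinite.

## III. Phase-locking with signed frequencies: Tree network

The two facts in this section follow from standard tools. The first is an inertia argument of the type used in [13]. Let $\nu$ be the number of negative frequencies, reduced by one if $h<0$.

**Lemma 1.** *The matrix $A$ is nonsingular and has $\nu$ negative eigenvalues. If $D$ is a nonsingular diagonal matrix whose number of negative entries differs from $\nu$, then $-AD$ is unstable. Hence, for every $\kappa$, each stable locked state has exactly $\nu$ anti-phase edges.*

*Proof.* The decomposition $\mathbb R^n=\mathbf 1^\perp\oplus\mathbb Rm$ is orthogonal for the form $W$, and $m^TWm=h$. The matrix $A$ represents this form on $\mathbf 1^\perp$, so Sylvester's law gives the first claim.

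If $A$ and $D^{-1}$ have different inertia, then $(1-t)A+tD^{-1}$ is singular for some $t\in(0,1)$. Thus $t/(1-t)>0$ is an eigenvalue of $-AD$. ∎

**Remark 1.** The required count may be impossible to realize stably. Take a star with hub frequency $-2$ and three leaves of frequency $1$. Then $\nu=1$, and each pattern with one negative sign has $\operatorname{tr}J_s=1$. The three numbers $|\cos x_e|$ coincide, so this star has no stable locked state for any $\kappa$.

The second fact gives Definition 1 its stochastic meaning. Start (2) at a locked state $x^*$, regard $y=x-x^*$ as a real vector, and let $T_\delta$ be the first step at which $\|y\|>\delta$.

**Proposition 1.** *Fix the network, the noise variances, $\kappa$ and $x^*$. For each sufficiently small $\delta>0$ there are $c,C>0$ such that, for all sufficiently small $\tau$,*

$$\mathbf E[T_\delta]\ge e^{c/\tau}\ \text{ if }x^*\text{ is stable},\qquad \mathbf E[T_\delta]\le C/\tau^2\ \text{ if }x^*\text{ is unstable}.$$

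*Proof.* Write $y^+$ for the next state, given the current state $y$.

Suppose that $x^*$ is stable. A quadratic Lyapunov function $V=y^TPy$ satisfies $V(y+\tau F)\le(1-2a\tau)V(y)$ for $\|y\|\le\delta$, with $a>0$. Let $b$ bound the norm of the covariance of $P^{1/2}G\xi$, and put $U=\exp(aV/(2b\tau))$. For $a\tau\le\frac12$, Gaussian integration gives

$$\mathbf E[U(y^+)]\le(1-a\tau)^{-n/2}U^{(1-2a\tau)/(1-a\tau)}\le e^{na\tau}U^{1-a\tau}\le U+e^n.$$

Optional stopping yields $\exp(a\lambda_{\min}(P)\delta^2/(2b\tau))\le1+e^n\mathbf E[T_\delta]$.

For unstable $x^*$ we follow an idea of Pemantle [14]. Write $y=(u,v)$ in the unstable and center-stable subspaces, and let $J_u$ be the unstable block of the Jacobian. By the center-stable manifold theorem [15], $\dot y=F$ has a locally invariant $C^3$ graph $u=g(v)$ with $g(0)=0$ and $Dg(0)=0$. Hence $w=u-g(v)$ satisfies $\dot w=(J_u+O(\|y\|))w$.

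Take $P>0$ with $PJ_u+J_u^TP=I$, and put $V=w^TPw$. Then $\nabla V\cdot F\ge0$ near $0$. Extend $V$ from a neighborhood of $0$ to a compactly supported $C^3$ function. With $\Sigma$ the covariance of $\xi$, Taylor's formula gives, near $0$,

$$\mathbf E[V(y^+)]-V(y)\ge\tfrac{\tau^2}{2}\big(F^TV''F+\operatorname{tr}(V''G\Sigma G^T)\big)-C\tau^3.$$

At $y=0$ we have $F=0$, the Hessian $V''$ is nonzero and positive semidefinite, and $G=\Omega B^TM$ has full row rank. The drift is therefore at least $c\tau^2$ on a small ball. Since $V$ is bounded, optional stopping gives the claim. ∎

## IV. Phase-locking with signed frequencies: Line network

We build a line in two stages. A *register* has one stable pattern for every binary word. Two *filters*, attached at one end, then destabilize every word that violates a given linear equation.

A *grounded line* $R$ has nodes $0,\dots,\ell$, with $\omega_0=0$ and nonzero masses $m_1,\dots,m_\ell$. Edge $e$ joins nodes $e-1$ and $e$. Deleting row $0$ makes $B$ square and invertible without changing $A$. For grounded lines we use this square matrix in (4), with $M=\operatorname{diag}(m_1,\dots,m_\ell)$.

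Then $J_s$ is nonsingular and similar to $-M^{-1}L_s$. The matrix statements of Lemma 1 hold with $\nu$ equal to the number of negative masses. Define

$$h_R=\sum_{i=1}^\ell m_i,\qquad Q_R(s)=m^TL_s^{-1}m=\sum_{e=1}^\ell s_e\Big(\sum_{i\ge e}m_i\Big)^2.\tag{5}$$

**Lemma 2 (register).** *Fix $\alpha_1,\dots,\alpha_r>0$. Consider the grounded line whose masses form the consecutive triples $(1,-\varepsilon\alpha_j,1)$, $j=1,\dots,r$. For all small $\varepsilon>0$ it is decided, and its stable patterns are exactly*

$$(s_{3j-2},s_{3j-1},s_{3j})=(1,-\sigma_j,\sigma_j),\qquad\sigma\in\{\pm1\}^r.\tag{6}$$

*Proof.* As $\varepsilon\to0$, the matrix $-\varepsilon M^{-1}L_s$ converges to one that vanishes outside the rows of the middle nodes. No two middle nodes are adjacent, so the limit has eigenvalues $0$ and $(s_{3j-1}+s_{3j})/\alpha_j$. Thus $s$ is unstable unless each middle node has a negative edge. By Lemma 1, it is also unstable unless it has exactly $r$ negative edges. Only the patterns (6) remain.

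Fix one of them. In the system $M\dot\theta=-L_s\theta$, let $u_{2j-1},u_{2j}$ be the outer coordinates of triple $j$. Let $v_j$ be its middle coordinate multiplied by $\sqrt{\varepsilon\alpha_j}$. Then

$$\dot u=-(L_0+D)u-\varepsilon^{-1/2}Ev,\qquad\dot v=\varepsilon^{-1/2}E^Tu.$$

Here $E$ has columns $\sigma_j\alpha_j^{-1/2}(e_{2j-1}-e_{2j})$, and

$$D=\operatorname{diag}(-\sigma_1,\sigma_1,\dots,-\sigma_r,\sigma_r),\qquad u^*L_0u=|u_1|^2+\sum_{j<r}|u_{2j+1}-u_{2j}|^2.$$

Suppose that along a sequence $\varepsilon\to0$ there is an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Then $z\neq0$ and $z=O(\varepsilon^{-1/2})$. Eliminating $v$ gives a unit vector $u$ with

$$\big(zI+L_0+D+(\varepsilon z)^{-1}EE^T\big)u=0.$$

Taking the real part of the inner product with $u$ gives $u^*(L_0+D)u\le0$. Multiplying the equation by $\varepsilon z$ gives $\|(EE^T+\varepsilon z^2I)u\|\to0$.

A subsequential limit $u$ is therefore a unit eigenvector of $EE^T$, so it lies in the kernel or in the range of $EE^T$. Accordingly, either $u_{2j}=u_{2j-1}$ for all $j$, or $u_{2j}=-u_{2j-1}$ for all $j$. In both cases $u^*Du=0$, and hence $u^*L_0u\le0$. This forces $u_1,u_2,u_3,\dots$ to vanish in turn, a contradiction. ∎

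**Lemma 3 (filter).** *Let $R$ be a decided grounded line, and let $q\ne Q_R(s)$ for every stable $s$. Insert three nodes between the ground and $R$, with masses*

$$N,\quad N/\gamma,\quad-N-h_R,\qquad\text{where }\gamma=6-28q/N^2.$$

*For all large $N$ the new line is decided. Its stable patterns are exactly $(1,1,-1,s)$, where $s$ is stable for $R$ and $Q_R(s)<q$.*

*Proof.* Fix a pattern $(d,s)$ with $d\in\{\pm1\}^3$, and write $Q=Q_R(s)$. The three new frequencies tend to zero as $N\to\infty$. Hence $\ell$ eigenvalues tend to those of $J_s$, which are nonzero, and three tend to zero. We locate these three.

Eliminating the nodes of $R$ by a Schur complement adds $Y(z)=s_1-(H_s(z)^{-1})_{11}$ to the last diagonal entry of the matrix (4) for the three-node grounded line. We have $L_s\mathbf 1=s_1e_1$ and

$$L_sH_s^{-1}L_s=L_s-zM+z^2MH_s^{-1}M.$$

Consequently $Y(z)=h_Rz-Qz^2+O(z^3)$. With $z=\zeta/N$, the small eigenvalues solve

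$$\det\big(\zeta\operatorname{diag}(1,1/\gamma,-1)+L_d+y\,e_3e_3^T\big)=0,\qquad y=-Q\zeta^2/N^2+O(N^{-3}),\tag{7}$$

where the error is analytic in $\zeta$ and uniform on bounded sets.

In the limit, (7) is the eigenvalue equation of the grounded line with frequencies $(1,6,-1)$. By Lemma 1, it has a root with positive real part unless $d$ has exactly one negative entry. For $d=(1,-1,1)$, the monic limiting cubic has $\zeta^2$-coefficient $-1$. For $d=(-1,1,1)$, it has $\zeta$-coefficient $-12$. A monic real polynomial with a negative coefficient has a root with positive real part, so these two cases are unstable as well.

For $d=(1,1,-1)$, multiplying (7) by $-\gamma$ gives

$$\begin{aligned}0&=\zeta(\zeta+1)(\zeta+2)+\gamma-y(\zeta^2+2\zeta-\gamma)\\&=(\zeta+3)(\zeta^2+2)+N^{-2}\big[Q\zeta^2(\zeta^2+2\zeta-6)-28q\big]+O(N^{-3}).\end{aligned}$$

One root tends to $-3$. The other two are conjugate, and the one near $\zeta_*=i\sqrt2$ is

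$$\zeta=\zeta_*-\frac{Q(16-4\zeta_*)-28q}{(6\zeta_*-4)N^2}+O(N^{-3}).$$

Its real part is

$$\operatorname{Re}\zeta=\frac{14}{11}\,\frac{Q-q}{N^2}+O(N^{-3}).$$

There are finitely many patterns, so the lemma follows. ∎

Negating all masses and all signs preserves $J_s$ and negates $Q$. Lemma 3 therefore has a mirror version, with prefix $(-1,-1,1)$, which keeps exactly the stable patterns with $Q_R(s)>q$.

The next lemma turns "small" and "large" into numbers of polynomial length.

**Lemma 4.** *Let $J(t)=P(t)/w(t)$, where $P$ is a square matrix of integer polynomials and $w$ is a nonzero integer polynomial. Suppose the dimension, the degrees and the coefficient lengths are at most $b$. There is a universal polynomial $\varphi$ such that the numbers of eigenvalues of $J(t)$ with positive, zero and negative real part are constant on $0<t\le2^{-\varphi(b)}$.*

*Proof.* Label the eigenvalues $\lambda_i(t)$ of $P(t)$ continuously. The matrix $P\otimes I+I\otimes P$ has eigenvalues $\lambda_i+\lambda_j$. Take the lowest-order coefficient of its characteristic polynomial that is not identically zero in $t$. This is an integer polynomial whose coefficients have polynomial length. By Cauchy's bound, neither it nor $w$ vanishes on an interval of the stated form.

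On this interval, the number of pairs $(i,j)$ with $\lambda_i+\lambda_j=0$ is constant. Nonzero sums stay nonzero locally, so the set of these pairs is constant too.

Suppose $\operatorname{Re}\lambda_i(t_0)=0$. For $t$ near $t_0$, we have $\overline{\lambda_i(t)}=\lambda_j(t)$ for an index $j$ with $\lambda_j(t_0)=-\lambda_i(t_0)$. The pair $(i,j)$ belongs to the constant set, so $\operatorname{Re}\lambda_i(t)=0$. Thus each eigenvalue is on the imaginary axis either always or never. Since $w$ has constant sign, the claim follows. ∎

**Theorem 1.** *Given positive integers $a_1,\dots,a_r$ and an integer $a_0$, one can compute in polynomial time a rational $\kappa_0$ and nonzero rational frequencies for a line with $3r+7$ nodes such that:*

1. *the line is decided, and its stable patterns are in bijection with the solutions $\sigma\in\{\pm1\}^r$ of $\sum_{j=1}^ra_j\sigma_j=a_0$;*
2. *for every $\kappa\ge\kappa_0$, each pattern has a locked state, with the same stability type as the pattern.*

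*Consequently, for lines with rational frequencies written in binary, the existence of a stable pattern is NP-complete, and counting stable patterns is #P-complete. The existence of a stable locked state at a given rational $\kappa$ is NP-hard.*

*Proof.* **Encoding.** Take the register with $\alpha_j=a_j/(4(r-j)+2)$ and with $\varepsilon\le(a_1+\dots+a_r)^{-2}$ small enough for Lemma 2. Put $\mu_j=\varepsilon\alpha_j$. The total mass beyond edge $3j$ is

$$t_j=2(r-j)+1-\sum_{l>j}\mu_l.$$

For a pattern (6), the two inner edges of triple $j$ contribute to (5) the amount

$$\sigma_j\big(t_j^2-(t_j-\mu_j)^2\big)=\sigma_j\Big(\varepsilon a_j-\mu_j^2-2\mu_j\sum_{l>j}\mu_l\Big).$$

The remaining edges contribute a rational number $Q_0$ that does not depend on $\sigma$. Since $\alpha_j\le a_j/2$,

$$\Big|Q_R(s)-Q_0-\varepsilon\sum_{j=1}^ra_j\sigma_j\Big|\le\Big(\sum_j\mu_j\Big)^2\le\frac\varepsilon4.$$

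Put $q_\pm=Q_0+\varepsilon(a_0\pm\frac12)$. Neither value is attained by a stable pattern, and $\sigma$ is a solution exactly when $q_-<Q_R(s)<q_+$.

**Filtering.** Apply Lemma 3 with $q=q_+$. On all surviving patterns, the three new edges add the same computable constant $Q_1$ to (5). Apply the mirror version with $q=q_-+Q_1$. The stable patterns now correspond exactly to the solutions.

Finally, replace $\omega_0=0$ by a small positive frequency. The line is decided, so every pattern keeps its type, and $h\ne0$ once $\omega_0$ is small.

**Lengths.** We chose four small parameters in succession: $\varepsilon$, the values of $1/N$ in the two filters, and $\omega_0$. At each stage, the entries of $J_s$ are rational functions of bounded degree in the current parameter. After clearing denominators, their coefficients have polynomial length, uniformly in $s$.

By Lemma 4, the conclusion proved for all small values already holds at an explicit value of polynomial length. By Cauchy's bound, this value can also be chosen so that the new frequencies, and at the last stage $h$, are nonzero. There are only four stages, so the construction takes polynomial time.

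**Finite coupling.** Let $g$ be a common denominator of the entries of $A$. Then $X=g(J_s\otimes I+I\otimes J_s)$ is an integer matrix, and the product of its nonzero eigenvalues is a nonzero integer. Each of them therefore has modulus at least $(1+\|X\|)^{-n^2}$.

For each eigenvalue $\lambda$ of $J_s$, the number $2g\operatorname{Re}\lambda$ is an eigenvalue of $X$. So the nonzero values of $|\operatorname{Re}\lambda|$ have a computable positive lower bound of polynomial length, uniformly in $s$. By (3),

$$\|A\operatorname{diag}(\cos x)-A\operatorname{diag}(s)\|\le\|A\|\,\|p\|_\infty^2/\kappa^2.$$

The Ostrowski–Elsner bound now gives a $\kappa_0>\|p\|_\infty$ of polynomial length that satisfies part 2.

**Complexity.** The equation in part 1 is a restatement of SUBSET SUM. Its decision version is NP-complete [16] and its counting version is #P-complete [17]. Conversely, the Routh–Hurwitz test checks a proposed pattern in polynomial time. ∎

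**Remark 2.** Without the filters, the construction gives a line with $3r+1$ nodes and $2^r$ stable locked states at large $\kappa$. With positive frequencies, Lemma 1 allows at most one.

## V. Phase-locking with signed frequencies: Random line network

Now let the mean frequencies be i.i.d. We first find a short block that no choice of signs can stabilize. The main difficulty is to show that the rest of the line, with its exponentially many patterns, cannot stabilize the block through a resonance. For this we adapt the fractional-moment method of Aizenman and Molchanov [18].

For $d\in\{\pm1\}^7$, let $\hat L_d$ be the symmetric $6\times6$ matrix of the form $\sum_{i=1}^7d_i(\theta_i-\theta_{i-1})^2$, where $\theta_0=\theta_7=0$.

**Lemma 5.** *There is $u\in(\mathbb R\setminus\{0\})^6$ such that, for every $d$, the polynomial $\Delta_d(\zeta)=\det(\zeta\operatorname{diag}(u)+\hat L_d)$ has a root with positive real part.*

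*Proof.* Take $u=(1,1,-\varepsilon,-\varepsilon,1,1)$ with $\varepsilon$ small. The central $2\times2$ block $Z$ of $\hat L_d$ has determinant $d_3d_4+d_4d_5+d_3d_5$, which is $-1$ unless the three signs agree. Thus $Z$ has a positive eigenvalue unless $d_3=d_4=d_5=-1$. The eigenvalues of $-\varepsilon\operatorname{diag}(u)^{-1}\hat L_d$ tend to $0$ and to those of $Z$, so only that case remains.

In that case $\Delta_d(\zeta)\to3\det(\zeta I+L')$, where the Schur complement $L'$ has the form

$$d_1\theta_1^2+d_2(\theta_2-\theta_1)^2-\tfrac13(\theta_5-\theta_2)^2+d_6(\theta_6-\theta_5)^2+d_7\theta_6^2.$$

At $(\theta_1,\theta_2,\theta_5,\theta_6)=(1,2,-2,-1)$ this is at most $4-\frac{16}3<0$. The limiting polynomial therefore has a positive root, and a nearby root persists for small $\varepsilon$. ∎

Fix this $u$. Choose $0<r_1<r_2<\zeta_0$ such that all roots of all $\Delta_d$ in the open right half-plane satisfy $|\zeta-\zeta_0|<r_1$. The annulus $\mathcal A=\{r_1\le|\zeta-\zeta_0|\le r_2\}$ lies in that half-plane and contains no root.

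By compactness, there are $\eta>0$ and nondegenerate compact intervals $U_i\ni u_i$, not containing $0$, such that

$$\big|\det(\zeta\operatorname{diag}(v)+\hat L_d-g_-e_1e_1^T-g_+e_6e_6^T)-\Delta_d(\zeta)\big|<|\Delta_d(\zeta)|\tag{8}$$

for all $d$, all $\zeta\in\mathcal A$, all $v_i\in U_i$ and all complex $|g_\pm|\le\eta$.

Let $\Lambda\ge1$ be a scale, to be fixed later. A *window* is a set of six consecutive interior nodes. Its removal leaves two *rays*. Number the nodes of a ray outward from the window. Let $D_j(\zeta)$ be the principal minor of $H_s(\Lambda\zeta)$ on the first $j$ of them, with $D_0=1$.

The off-diagonal entries between neighbors are $\pm1$, so the pivots $b_j=D_j/D_{j-1}$ satisfy

$$b_j=\zeta\Lambda m_j+(L_s)_{jj}-1/b_{j-1},\qquad1/b_0:=0.\tag{9}$$

The $LDL^T$ factorization shows that the $(1,1)$ entry of the inverse of the ray's submatrix is

$$g=\sum_jT_j,\qquad T_j=\frac1{D_{j-1}D_j}=\frac1{b_1^2\cdots b_{j-1}^2b_j}.\tag{10}$$

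The term $T_j$ involves only the first $j$ masses and at most $j+1$ signs. Summing over all values of these signs, define

$$X_j=\sum_{\text{signs}}\frac1{r_2-r_1}\int_{r_1}^{r_2}\sup_{|\zeta-\zeta_0|=r}|T_j(\zeta)|^{1/12}\,dr.$$

The initial segment of length $j$ is *bad* if $X_j>\eta^{1/12}4^{-j}$. This property depends only on the masses in the segment.

**Lemma 6.** *Suppose that the six masses of some window satisfy $\Lambda m_i\in U_i$, in order, and that neither of its rays has a bad initial segment. Then every pattern of the line is unstable.*

*Proof.* The sum of the $X_j$ over both rays is less than $\eta^{1/12}$. Hence there is a circle $|\zeta-\zeta_0|=r$ in $\mathcal A$ on which $\sum_j|T_j|^{1/12}<\eta^{1/12}$, for both rays and all patterns. On this circle no $D_j$ vanishes. By (10), the entries $g_\pm$ of the two rays satisfy $|g_\pm|\le\eta$ there.

By a Schur complement, $\det H_s(\Lambda\zeta)$ is the product of the two ray determinants and the determinant in (8), with $v_i=\Lambda m_i$. The first two factors are polynomials, so their winding numbers along the circle are nonnegative. By (8), the third has the winding number of $\Delta_d$, which is positive. Thus $\det H_s(\Lambda\zeta)$ has a root inside the circle, and this root has positive real part. ∎

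**Lemma 7.** *Suppose that $\Lambda m_1,\dots,\Lambda m_j$ along a ray are independent, with densities bounded by $\beta_1,\dots,\beta_j\le\beta$. Then*

$$\mathbf E[X_j]\le C^j\prod_{i\le j}\beta_i^{1/12},$$

*where $C$ depends only on $\beta$ and $\mathcal A$.*

*Proof.* If a real random variable $v$ has density at most $\beta_i$, then $\mathbf E|v+a|^{-t}\le3\beta_i^t$ for all $a\in\mathbb C$ and $0<t\le\frac12$. Apply this to (9), integrating over $m_j,m_{j-1},\dots,m_1$ in that order. Since $|\zeta|$ is bounded below on $\mathcal A$, formula (10) gives

$$\mathbf E|T_j(\zeta)|^{1/4}\le C^j\prod_{i\le j}\beta_i^{1/4},\qquad\zeta\in\mathcal A.\tag{11}$$

Put $\psi=|T_j|^{1/12}$, and let $\zeta_1,\dots,\zeta_{2j-1}$ be the roots of $D_{j-1}D_j$. Then $|\nabla\psi|\le\psi\sum_{l\ge1}|\zeta-\zeta_l|^{-1}$. On a circle of radius $r$ that avoids these roots,

$$\sup\psi\le\frac1{2\pi r}\oint\psi\,|d\zeta|+\oint|\nabla\psi|\,|d\zeta|.$$

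Integrate over $r$ and apply Hölder's inequality. The $L^{3/2}(\mathcal A)$ norm of $|\zeta-\zeta_l|^{-1}$ is bounded uniformly in $\zeta_l$, so

$$\int_{r_1}^{r_2}\sup\psi\,dr\le Cj\,\|\psi\|_{L^3(\mathcal A)}.$$

By Jensen's inequality, $\mathbf E\|\psi\|_{L^3(\mathcal A)}\le\big(\int_{\mathcal A}\mathbf E|T_j|^{1/4}\big)^{1/3}$. Insert (11) and sum over at most $2^{j+1}$ choices of signs. ∎

**Theorem 2.** *Let the mean frequencies of a line with $n$ nodes be i.i.d., with a continuous, everywhere positive density $\phi$ such that $K=\sup_w w^2\phi(w)<\infty$. This includes all nondegenerate Gaussian and Cauchy laws. There are $c,C>0$, depending only on $\phi$, such that*

$$\mathsf P(\text{all }2^{n-1}\text{ patterns are unstable})\ge1-Ce^{-cn}.$$

*On this event, every locked state is unstable for all $\kappa$ above a threshold that depends on the frequencies.*

*Proof.* **Planting the block.** Call the nodes congruent to $1$ modulo $7$ *spacers*. Between consecutive spacers lie $n'=\lfloor(n-1)/7\rfloor$ windows.

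The density of $\Lambda m_i$ is at most $K/\Lambda$, and it is continuous and positive away from $0$. For some $\vartheta=\vartheta(\Lambda)\in(0,\frac12]$, we can therefore generate the scaled mass in position $i$ of each window using an independent coin. With probability $\vartheta$ it is uniform on $U_i$. Otherwise it has a density bounded by $2K/\Lambda$.

A window is *planted* if all six coins select the uniform law. The number $N$ of planted windows is binomial with parameters $n'$ and $\vartheta^6$.

**Bad segments.** Condition on all coins. The scaled masses remain independent, with densities bounded by a constant that does not depend on $\Lambda$. At least $j/7$ of the first $j$ nodes of any ray are spacers, whose densities are at most $K/\Lambda$.

By Lemma 7 and Markov's inequality, a given initial segment of length $j$ is bad with conditional probability at most $(C\Lambda^{-1/84})^j$, where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that this is at most $\rho^j$, with $\rho=1/256$.

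**Many windows.** If some pattern is not unstable, Lemma 6 shows that every planted window has a bad segment. At least $N/2$ of them have one on the same side, say the right.

Select a bad right segment of the leftmost such window. Discard all windows whose right rays begin in that segment, and repeat. A segment of length $j$ discards at most $j$ windows. We obtain disjoint bad segments, attached to distinct planted windows, of total length at least $N/2$.

Disjoint segments are conditionally independent. Assign length $0$ to each unselected planted window. A union bound over the two sides and over all lengths bounds the conditional probability by

$$2\sum_{\substack{j_1,\dots,j_N\ge0\\ j_1+\dots+j_N\ge N/2}}\rho^{\,j_1+\dots+j_N}\le2\Big(\frac{\rho^{1/4}}{1-\rho^{1/2}}\Big)^N\le2\cdot2^{-N}.$$

Averaging over the coins gives $2(1-\vartheta^6/2)^{n'}$, as required. The statement about locked states follows from (3). ∎

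**Remark 3.** The decay cannot be faster than exponential. With probability $\mathsf P(\omega_1>0)^n$ all frequencies are positive, and then $s=\mathbf 1$ is stable.

**Remark 4.** Consider identical oscillators on a tree with signed node gains $\omega_i$, a network version of the conformist–contrarian coupling of [11]. Their relative phases obey $\dot x=-A\sin x$. For $h\neq0$, the equilibria are the points of $\{0,\pi\}^{n-1}$, and their Jacobians are exactly the $J_s$. For that model, both theorems hold without a large-coupling restriction.

## VI. Worked example

The line simulated in [5] has mean frequencies $(7,10,\omega_3,6,2)$, so $h=\frac{191}{210}+\frac1{\omega_3}$. By Lemma 1, the in-phase pattern is stable exactly when $\omega_3>-\frac{210}{191}\approx-1.10$. This agrees with the cohesive runs at $\omega_3=1$ and $\omega_3=-0.6$.

The run that loses cohesion has $\omega_3=-2$, so $\nu=1$. The table gives $\det(zI-J_s)=z^4+c_1z^3+c_2z^2+c_3z+688$ for the four candidate patterns.

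| Anti-phase edge | $c_1$ | $c_2$ | $c_3$ | Type |
|---|---|---|---|---|
| (1,2) | 3 | −152 | −360 | unstable |
| (2,3) | 21 | 72 | −368 | unstable |
| (3,4) | 29 | 144 | 344 | stable |
| (4,5) | 21 | −64 | −80 | unstable |

The third row passes the Routh–Hurwitz test, since $c_1c_2c_3-c_3^2-688c_1^2=739600>0$. For large $\kappa$, this network therefore has exactly one stable locked state. Nodes $1,2,3$ are nearly opposite to nodes $4,5$. The common frequency is $525/43\approx12.2$, which exceeds every mean frequency in the network.

## VII. Conclusions

In a frequency-dependent tree with signed frequencies, an inertia count fixes the number of anti-phase edges in a stable state, but there may be no stable placement or exponentially many. On a line, deciding whether a stable placement exists at strong coupling is NP-complete. On a long line with i.i.d. Gaussian mean frequencies, one exists only with exponentially small probability.

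The reduction uses widely separated frequencies, so it does not establish strong NP-hardness. Theorem 2 does not cover moderate coupling or trees other than lines. Neither theorem excludes non-stationary motions with bounded relative phases.
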